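# Ravine Search: Linear Convergence in Non-Convex Optimization Via the Second-Smallest Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be an average of $n$ functions that are $L$-smooth, and let the smallest eigenvalue of its Hessian be at least $-\sigma$. In the worst case, the cost of finding an $\varepsilon$-stationary point grows as $\varepsilon^{-2}$. We ask what changes if the *second*-smallest eigenvalue is at least $\mu>0$. Then $f$ is strongly convex in all directions but one, and that direction is unknown and varies from point to point.

We prove that there is a threshold at $\mu\asymp\sigma$. If $\mu\ge C\sigma$ for an absolute constant $C$, then $\widetilde O(n+n^{3/4}\sqrt{L/\mu})$ value and gradient queries suffice. Up to logarithms, this is the rate known for $\mu$-strongly convex $f$. It is dimension-free and polylogarithmic in $1/\varepsilon$, and it extends to approximate local minima. If $\mu/\sigma$ is a small constant, every randomized algorithm needs $\Omega(\varepsilon^{-2+\alpha})$ queries, where $\alpha\to0$ as $\mu/\sigma\to0$.

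## 1 Introduction

Consider the composite problem

$$\min_{x\in\mathbb R^d}\Big\{F(x)=\psi(x)+f(x)=\psi(x)+\frac1n\sum_{i=1}^nf_i(x)\Big\}.\tag{1.1}$$

Here $d\ge2$, every $f_i$ is $L$-smooth, $f$ is twice continuously differentiable, and $\psi$ is proper, closed and convex.

- We are given $x_0$ with $F(x_0)-\inf F\le\Delta$. The goal is a point whose gradient mapping has norm at most $\varepsilon$. For $\psi\equiv0$ this means $\|\nabla f(x)\|\le\varepsilon$.
- A *query* returns either a pair $(f_i(x),\nabla f_i(x))$, or a proximal step on $\psi$ together with the value of $\psi$ there.

### 1.1 Optimization with One Soft Direction

Write $\lambda_1\le\lambda_2\le\cdots$ for the eigenvalues of a symmetric matrix. Allen-Zhu [2] graded problem (1.1) by a lower bound $-\sigma$ on $\lambda_1(\nabla^2f)$, in analogy with the strong convexity parameter. We keep both parameters and assign them to different eigenvalues.

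**Definition 1.1.** $f$ is a *$(\sigma,\mu)$-ravine function* if, for all $x$,
$$\lambda_1(\nabla^2f(x))\ge-\sigma\qquad\text{and}\qquad\lambda_2(\nabla^2f(x))\ge\mu>0 .$$

Our question is whether such a function behaves like a $\sigma$-nonconvex function or like a $\mu$-strongly convex one.

### 1.2 Motivations and Remarks

- The parameter $\sigma$ treats one direction of negative curvature in the same way as $d$ such directions. Definition 1.1 is the first case in which to test whether this loses anything.
- The class contains $\phi(x_1)+\frac\mu2\sum_{j\ge2}x_j^2$ for every $\phi$ with $|\phi''|\le\sigma$. There can be many local minima and saddle points, and no Polyak–Łojasiewicz inequality need hold.
- The soft direction can turn through every angle. In the plane, let $e(x)$ be the unit vector at angle $\alpha\log(1+\|x\|^2)$. For small $\alpha$, the Hessian of $\mu\langle x,e(x)\rangle^2$ is $2\mu\,e(x)e(x)^\top+O(\alpha\mu)$. This is an $(O(\alpha\mu),\mu)$-ravine function whose ravine is a spiral. It remains in the class after any perturbation with Hessian norm at most $\alpha\mu$.

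### 1.3 Known Results

To our knowledge, the best guarantees that apply to this class make no use of $\mu$.

- repeatSVRG [1, 4], as formulated in [2], needs $\widetilde O\big((n\sigma+n^{3/4}\sqrt{L\sigma})\Delta/\varepsilon^2\big)$ queries.
- Natasha1 [2] needs $\widetilde O\big(n+n^{2/3}(L^2\sigma)^{1/3}\Delta/\varepsilon^2\big)$.
- SPIDER and PAGE [8, 11] need $O(n+\sqrt nL\Delta/\varepsilon^2)$.

Without an assumption on $\lambda_2$, the factor $\varepsilon^{-2}$ is necessary [5]. Finite-sum lower bounds are in [13, 17]. With a Lipschitz Hessian the exponent improves and approximate local minima can be found, but the cost stays polynomial in $1/\varepsilon$ [1, 4, 18].

### 1.4 Our New Results

The answer depends on the ratio $\mu/\sigma$. Below, $C$ and $c$ are absolute constants, and $\beta\in(0,\frac1{100}]$ is arbitrary.

| Regime | Queries | |
|---|---|---|
| $\mu\ge C\sigma$ | $\widetilde O\big(n+n^{3/4}\sqrt{L/\mu}\big)$ | Theorem 1 |
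| $\mu\le c\beta^6\sigma$ | $\Omega\big((\beta^7\sigma\Delta/\varepsilon^2)^{1-20\beta}\big)$ | Theorem 3 |

Like repeatSVRG, our method `RavineSearch` solves a sequence of strongly convex proximal subproblems. It needs $O(\log^2(2+\mu\Delta/\varepsilon^2))$ of them, in place of $O(\sigma\Delta/\varepsilon^2)$. It requires no bound on third derivatives, and $C$ does not depend on $L/\mu$, $n$ or $d$.

Two features of Theorem 1 are necessary. Both facts follow by adding a quadratic in new coordinates to a known hard function.

- *Function values are needed.* With gradients alone, $\Omega(1/\varepsilon)$ queries are required already in one dimension [6, Theorem 2].
- *$\lambda_3$ cannot replace $\lambda_2$*, at least for deterministic algorithms, which need $\Omega(1/\varepsilon)$ queries in two dimensions [10, Theorem 3.2].

We locate the threshold only up to constants. Our lower bound concerns the dependence on $\varepsilon$, and does not address $n$ or $L$.

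### 1.5 Our Extension

Suppose that $\psi\equiv0$, that $\nabla^2f$ is $L_2$-Lipschitz, and that $\mu\ge C\sigma$. Then the same number of queries yields a point with $\|\nabla f(x)\|\le\varepsilon$ and $\nabla^2f(x)\succeq-\delta I$ (Theorem 2). The parameters $1/\delta$, $L_2$ and $d$ enter only through logarithms.

### 1.6 Our Techniques

Gelfand and Tsetlin's ravine method [9] alternates between descending to the floor of a ravine and extrapolating along it. In one dimension, Chewi, Bubeck and Salim [6] find stationary points by bisection on slopes and values. We borrow both ideas. The obstacle is that our ravine has no known parametrization and no curvature bound, and it may end abruptly.

**The upper bound.** We show that the proximal map sends every ball into a thin neighborhood of a line. The line changes with the center and the radius, so the descent direction at a point says little about where the ravine leads at a larger scale. We therefore carry that direction upward, one doubling of scale at a time. This orients the ravine well enough to bisect it.

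**The lower bound.** Standard chain constructions [5] can have negative curvature at many links simultaneously. We arrange the links in a binary tree. Each node has a checkpoint coordinate that takes over from its subtree once the subtree is finished. Each takeover costs one negative eigenvalue, and convex terms prevent two takeovers from being visible at the same point.

## 2 Preliminaries

The gradient mapping is $\mathcal G(x)=L(x-x')$, where
$$x'=\arg\min_y\Big\{\psi(y)+\langle\nabla f(x),y\rangle+\tfrac L2\|y-x\|^2\Big\}.$$
Proximal steps are nonexpansive. Hence $\mathcal G$ is $3L$-Lipschitz, and $\|\mathcal G(x)\|\le\|s\|$ for every $s\in\partial F(x)=\nabla f(x)+\partial\psi(x)$.

**Theorem 2.1** (accelerated SVRG; see [2, Theorem 2.3] and [3]). *Suppose an average of $n$ functions that are $L'$-smooth is $\mu'$-strongly convex. Its sum with $\psi$ can be minimized to expected error $\epsilon$ with $\widetilde O(n+n^{3/4}\sqrt{L'/\mu'})$ queries. The initial error and $1/\epsilon$ enter only logarithmically.*

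**Conventions for Sections 2–7.** Let $\theta=1/100$, let $\kappa$ be a sufficiently small absolute constant, and set $C=\kappa^{-4}$. In error terms, $O(\cdot)$ hides absolute constants that do not depend on $\kappa$. In query counts it may depend on $\kappa$. After multiplying $F$ and all parameters by a common factor, we may assume
$$\mu=\kappa^{-2},\qquad\sigma\le\kappa^2 .$$
By enlarging $\Delta$, we may also assume $\Delta\ge\varepsilon^2$.

### 2.1 Proximal Stages

Fix $\tau\in(0,1]$ and a floor $\rho\in(0,\sqrt\Delta]$, both chosen later. Define
$$\Phi^*(x)=\min_y\Big\{F(y)+\frac\tau2\|y-x_0\|^2+\frac12\|y-x\|^2\Big\},\tag{2.1}$$
with minimizer $P^*(x)$.

The function $\frac12\|x\|^2-\Phi^*(x)$ is the conjugate of a $(1-\kappa^2)$-strongly convex function, and its gradient is $P^*$. So $P^*$ is 2-Lipschitz, and $\Phi^*$ has curvature between $-2\kappa^2$ and $1$. In particular $g^*(x)=\nabla\Phi^*(x)=x-P^*(x)$ is 1-Lipschitz.

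A *stage* solves (2.1) to error $\xi^2/4$, where $\xi\le\kappa\rho$. It returns a point $P(x)$ and its objective value $\Phi(x)$, which satisfy
$$\|P(x)-P^*(x)\|\le\xi,\qquad|\Phi(x)-\Phi^*(x)|\le\xi^2.$$
Results are stored and reused. Put $g(x)=x-P(x)$. Then
$$\|g(x)-g(y)\|\le\|x-y\|+2\kappa\rho.\tag{2.2}$$
Moreover, whenever $\|x-y\|=O(s)$ and $\rho=O(s)$,
$$-O(\kappa s^2)\le\Phi(y)-\Phi(x)-\langle g(x),y-x\rangle\le\tfrac12\|y-x\|^2+O(\kappa s^2).\tag{2.3}$$

## 3 Our Algorithm

**Descending.** A point $a$ is *settled* if $\|g(a)\|\ge\rho$ and $a=P(a^-)$ for some $a^-$ with $\|a-a^-\|\le2\|g(a)\|$.

> **Algorithm 1** `Settle`$(c)$
> 1. If $\|g(c)\|<\rho$, halt the whole method and output $P(c)$.
> 2. Let $a=P(c)$. If $\|g(a)\|\ge\max\{\rho,\|g(c)\|/2\}$, return $a$.
> 3. Set $c\leftarrow a$ and repeat.

The step lengths at least halve. So `Settle` uses $O(\log(2+\|g(c)\|/\rho))$ stages and stays within $2\|g(c)\|$ of its input $c$. If it returns $a$, then $a$ is settled and
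$$\|a-c\|\le2\|g(c)\|,\qquad\|g(a)\|\le3\|g(c)\|.\tag{3.1}$$

**Looking ahead.** For settled $a$, let $s_j=2^j\|g(a)\|$ and $u_0=-g(a)/\|g(a)\|$.

> **Algorithm 2** `Scout`$(a,S)$. For $j=0,1,\dots$ while $s_j\le S$:
> 1. Let $x=a+s_ju_j$. If $\langle g(x),u_j\rangle\ge\theta s_j$, report a wall at distance $s_j$ and stop.
> 2. Let $u_{j+1}=(P(x)-a)/\|P(x)-a\|$.

The *heading* $u_a(s)$ is $u_0$ for $s<s_1$, and $u_j$ for $s_j\le s<s_{j+1}$. It is defined for all $s\le S$ if no wall is reported, and for all $s\le s_j$ if a wall is reported at $s_j$.

**Definition 3.1.** A *bracket* has a settled base $a$ and a radius $r\ge\|g(a)\|/2$ for which $u=u_a(r)$ is defined. It is of one of two kinds.

- A *wall bracket* $(a,r)$ satisfies $\langle g(a+ru),u\rangle\ge\theta r$.
- A *value bracket* $[a,b]$ has a settled point $b$ with $\|b-a\|=r$, $\langle b-a,u\rangle\ge r/2$ and $\Phi(b)\ge\Phi(a)$.

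Every wall reported by `Scout` gives a wall bracket.

> **Algorithm 3** `Shrink`(a bracket with base $a$ and radius $r$)
> 1. Let $u=u_a(r)$, $\ell(t)=a+tu$ and $\varphi(t)=\langle g(\ell(t)),u\rangle$.
> 2. If $\varphi(r/2)\ge\theta r$, return $(a,r/2)$.
> 3. If $\varphi(r/2)\le-\theta r$, call the round *steep*. In that case, bisect $[r/2,r]$ on the sign of $\varphi$ down to length at most $\kappa r$, and let $t$ be an endpoint. Otherwise let $t=r/2$.
> 4. Let $a'=$ `Settle`$(\ell(t))$ and $t'=\langle a'-a,u\rangle$. If `Scout`$(a',2r/3)$ reports a wall at $s$, return $(a',s)$.
> 5. Call $a'$ *forward* if $\langle u_{a'}(2r/3),u\rangle>0$.
> 6. In a steep round, return $(a',r-t')$ if $a'$ is forward, and $(a',t'-r/2)$ otherwise.
> 7. If $\Phi(a')\ge\Phi(a)$, return $[a,a']$.
> 8. If $a'$ is not forward, return $[a',a]$.
> 9. If the input was $[a,b]$, return $[a',b]$. Otherwise return $(a',r-t')$.

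`RavineSearch` builds a first bracket (Lemma 6.1), then calls `Shrink` repeatedly until `Settle` halts.

## 4 The Proximal Map Has a Thin Image

The next lemma is the only place where the proof of Theorem 1 uses $\lambda_2$.

**Lemma 4.1.** *If $x_1,x_2,x_3$ lie in a ball of radius $s$, then the triangle with vertices $y_j=P^*(x_j)$ has area at most $17\kappa s^2$.*

*Proof.* Let $x$ be the center of the ball, and let $W(y)$ be the objective in (2.1). It is convex, and $x_j-x\in\partial W(y_j)$. The sides of the triangle have length at most $4s$.

We may assume the triangle is nondegenerate, with incenter $c$ and inradius $t$. The subgradient inequality gives $W(c)\ge W(y_j)-4s^2$ for each $j$. By convexity,
$$W\le W(c)+4s^2\quad\text{on the triangle.}\tag{4.1}$$

In the plane of the triangle, take the disc of radius $t'<t$ about $c$. On it, maximize the continuous function $W(y)-\frac\mu2\|y-c\|^2$.

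Suppose a maximizer $y$ is interior to the disc. Replace $\psi$, restricted to the plane, by an affine minorant that touches it at $y$. The resulting $C^2$ function still has a local maximum at $y$. Thus $\nabla^2f(y)\preceq(\mu-1)I$ on a two-dimensional subspace, which contradicts $\lambda_2\ge\mu$.

So the maximum is on the boundary. Comparing it with the value at $c$ and using (4.1) gives $\frac\mu2t'^2\le4s^2$. Hence $t\le\sqrt8\kappa s$. The area is $t$ times the semiperimeter, which is at most $6s$. ∎

It follows that the computed images $P(x_j)$ span area $O(\kappa s^2)$ whenever the $x_j$ are within $O(s)$ of each other and $\rho=O(s)$.

**Lemma 4.2.** *Let $a$ be settled, let $s\ge\|g(a)\|/2$, and suppose $u_a(s)$ is defined.*

*(a) $u_a(s)$ is the direction of $P(x)-a$ for some $x$ with $\|x-a\|\le s$ and $\|P(x)-a\|\ge s/8$.*

*(b) If $\|y-a\|\le20s$, then $P(y)$ is within $O(\kappa s)$ of the line $a+\mathbb Ru_a(s)$.*

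*(c) Consecutive headings satisfy $\|u_{j+1}-u_j\|=O(\kappa)$. Hence $u_a(s')=u_a(s)+O(\kappa)$ for $\theta s/2\le s'\le s$.*

*Proof.* (a) If $s<s_1$, take $x=a$. If $s_j\le s<s_{j+1}$ with $j\ge1$, take $x=a+s_{j-1}u_{j-1}$. No wall was reported there, so
$$\langle P(x)-a,u_{j-1}\rangle\ge(1-\theta)s_{j-1}\ge s/8.\tag{4.2}$$

(b) We have $\|a^--a\|\le4s$ and $\rho\le2s$. So the triangle with vertices $a=P(a^-)$, $P(x)$ and $P(y)$ has area $O(\kappa s^2)$. By (a), its base has length at least $s/8$.

(c) Consider $P(a+s_ju_j)-a$. Its component along $u_j$ is at least $(1-\theta)s_j$, as in (4.2). Its orthogonal component is $O(\kappa s_j)$, by (b) at scale $s_j$. ∎

## 5 Analysis for One Round

We first show that the radius condition on a bracket need not be checked separately.

**Fact 5.1.** *If $r\ge\theta\rho/4$, the other conditions of Definition 3.1 imply $r\ge\|g(a)\|/2$.*

*Proof.* Suppose $\|g(a)\|>2r$, so that $u=u_0$. By (2.2),
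$$\langle g(a+ru),u\rangle\le-\|g(a)\|+r+2\kappa\rho<0.$$
This excludes a wall bracket. For a value bracket, (2.3) gives
$$\Phi(b)-\Phi(a)\le-\|g(a)\|\,r/2+r^2/2+O(\kappa r^2)<0,$$
which is also a contradiction. ∎

**Lemma 5.2.** *Given a bracket with base $a$ and radius $r$, `Shrink` either halts in `Settle` or returns a bracket of radius at most $2r/3$. It uses $O(\log(2+r/\rho))$ stages, all at points within $O(r)$ of $a$.*

*Proof.* By (2.2), $\|g\|=O(r)$ at all points within $20r$ of $a$. By Lemma 4.2(b),
$$g(\ell(t))=\varphi(t)u+O(\kappa r)\qquad(0\le t\le r).\tag{5.1}$$
If the input is $[a,b]$, then $\|g(b)\|\le4r$, and so $\|b^--a\|\le9r$. Lemma 4.2(b) and (2.3) give
$$b=\ell(r)+O(\kappa r),\qquad\Phi(\ell(r))\ge\Phi(a)-O(\kappa r^2).\tag{5.2}$$

Every radius $r'$ returned outside line 4 will lie in $[\theta r/2,\,2r/3]$. Since $r\ge\rho/2$, Fact 5.1 applies to it. Also, a slope of at least $\theta r-O(\kappa r)$ exceeds $\theta r'$. So an old wall remains a wall at the new radius after it is moved by $O(\kappa r)$ and its direction is changed by $O(\kappa)$. In particular, errors do not accumulate across rounds.

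**Line 2.** We have $u_a(r/2)=u+O(\kappa)$, so $(a,r/2)$ is a wall bracket.

**Line 3.** In a steep round, we claim that
$$\varphi(r)\ge\theta r-O(\kappa r).\tag{5.3}$$
For a wall bracket this holds by definition. For a value bracket, apply the lower bound in (2.3) at $\ell(r/2)$ and at $\ell(r)$ to get
$$\Phi(a)\ge\Phi(\ell(r))-\tfrac r2\big(\varphi(r/2)+\varphi(r)\big)-O(\kappa r^2).$$
With (5.2), this gives $\varphi(r)\ge-\varphi(r/2)-O(\kappa r)$, which proves (5.3).

Thus $\varphi$ changes sign on $[r/2,r]$. By (2.2), the bisection ends with $|\varphi(t)|=O(\kappa r)$, and $t$ is at least $\theta r-O(\kappa r)$ from both ends. In a round that is not steep, $t=r/2$ and $|\varphi(t)|<\theta r$.

**Lines 4–5.** By (3.1) and (5.1),
$$\|a'-\ell(t)\|\le2|\varphi(t)|+O(\kappa r),\qquad\|g(a')\|\le r.\tag{5.4}$$
So $a'$ is the $P$-image of a point within $20r$ of $a$, and Lemma 4.2(b) gives $a'=\ell(t')+O(\kappa r)$.

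If `Scout` reports a wall, we are done. Otherwise Lemma 4.2(a) shows that $u_{a'}(2r/3)$ points from $a'$ to another such image, at distance at least $r/12$. Both points are within $O(\kappa r)$ of the line $\ell$. Together with Lemma 4.2(c), this gives
$$u_{a'}(s)=\pm u+O(\kappa)\qquad\text{for all }s\in[\theta r/2,\,2r/3].\tag{5.5}$$
The sign is $+$ exactly when $a'$ is forward.

**Line 6.** Here $t'=t+O(\kappa r)$, so both candidate radii $r'$ lie in $[\theta r/2,r/2]$.

- If $a'$ is forward, then $a'+r'u_{a'}(r')=\ell(r)+O(\kappa r)$, and (5.3) supplies the wall.
- Otherwise this point is $\ell(r/2)+O(\kappa r)$, and $-\varphi(r/2)\ge\theta r$ supplies the wall.

**Lines 7–9.** Here $|t'-r/2|\le3\theta r$, so every candidate radius lies in $[0.4r,0.6r]$.

- In line 7, both the heading of $a$ and the direction of $a'-a$ are $u+O(\kappa)$.
- In line 8, both the heading of $a'$ and the direction of $a-a'$ are $-u+O(\kappa)$, and $\Phi(a)>\Phi(a')$.
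- In line 9, the heading of $a'$ is $u+O(\kappa)$. For an input $[a,b]$, (5.2) shows that $b-a'$ has direction $u+O(\kappa)$, and $\Phi(b)\ge\Phi(a)>\Phi(a')$. For an input wall bracket, the old wall at $\ell(r)$ serves.

In every case Definition 3.1 holds. The round makes at most one call to `Settle`, at most one to `Scout`, and $O(\log(1/\kappa))$ further stages. ∎

## 6 Stationary Points: Final Theorem

Let $R=K\sqrt{\Delta/\tau}$, where $K$ is a large absolute constant.

**Lemma 6.1.** *With $O(\log(R/\rho))$ stages, all within $O(R)$ of $x_0$, we either halt in `Settle` or find a bracket of radius at most $2R$.*

*Proof.* Write $F^*=\inf F$. From (2.1),
$$\Phi^*(x_0)\le F^*+\Delta,\qquad\Phi^*(x)\ge F^*+\tfrac\tau4\|x-x_0\|^2.$$
In particular $\|g^*(x_0)\|^2\le2\Delta$.

Let $a=$ `Settle`$(x_0)$. Then $\|a-x_0\|$ and $\|g(a)\|$ are $O(\sqrt\Delta)$, and $\Phi(a)\le F^*+O(\Delta)$. For large $K$ we therefore have $\|g(a)\|\le R$, and
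$$\Phi(x)>\Phi(a)\quad\text{whenever }\|x-a\|\ge R/2.\tag{6.1}$$

Run `Scout`$(a,2R)$. If it reports a wall, we are done. Otherwise define $\ell$ and $\varphi$ as in `Shrink`, with $r=R$. There are three cases.

- If $\varphi(R)\ge\theta R$, then $(a,R)$ is a wall bracket.
- If $\varphi(R)\le-\theta R$, then (2.3) gives $\Phi(a)>\Phi(\ell(R))$, contrary to (6.1).
- Otherwise (5.1) and (3.1) place $b=$ `Settle`$(\ell(R))$ within $3\theta R$ of $\ell(R)$. By (6.1) and Lemma 4.2(c), $[a,b]$ is a value bracket. ∎

> **Theorem 1.** *Suppose that in (1.1), $f$ is a $(\sigma,\mu)$-ravine function with $\mu\ge C\sigma$. With probability at least $1-p$, `RavineSearch` outputs $x$ with $\|\mathcal G(x)\|\le\varepsilon$. It uses $O(\log^2(2+\mu\Delta/\varepsilon^2))$ stages and*
> $$\widetilde O\big(n+n^{3/4}\sqrt{L/\mu}\big)$$
> *queries. The hidden factors are polylogarithmic in $n$, $L/\mu$, $2+\mu\Delta/\varepsilon^2$ and $1/p$.*

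*Proof.* Choose
$$\tau=c_0\varepsilon^2/\Delta,\qquad\rho=\varepsilon/8,\qquad\xi=\min\{\kappa\rho,\ \varepsilon/(6L)\},$$
where $c_0$ is a small absolute constant.

Suppose first that every stage achieves its accuracy. Every bracket has radius at least $\rho/2$. By Lemmas 6.1 and 5.2, the method therefore halts within $O(\log(R/\rho))$ rounds, each with $O(\log(R/\rho))$ stages. In the original scaling, $R/\rho=O(1+\mu\Delta/\varepsilon^2)$. The radii decrease geometrically, so all points stay within $O(R)$ of $x_0$.

Let $P(c)$ be the output, where $\|g(c)\|<\rho$. Optimality in (2.1) gives
$$g^*(c)-\tau(P^*(c)-x_0)\in\partial F(P^*(c)).\tag{6.2}$$
This vector has norm at most $2\rho+O(\tau R)\le\varepsilon/4+O(K\sqrt{c_0})\,\varepsilon\le\varepsilon/2$. Hence $\|\mathcal G(P(c))\|\le\varepsilon/2+3L\xi\le\varepsilon$.

The subproblem (2.1) is $\frac12$-strongly convex and has $(L+2)$-smooth components. Its error at $x_0$ is $O(R^2)$. Theorem 2.1 thus gives the stated cost per stage. By Markov's inequality, a further logarithmic factor makes the total failure probability at most $p$. We abort if the stage budget is exceeded. ∎

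For $n=1$, accelerated gradient descent can solve the stages, and the method is deterministic.

## 7 Local Minima: Final Theorem

> **Theorem 2.** *Under the assumptions of Theorem 1, let $\psi\equiv0$ and let $\nabla^2f$ be $L_2$-Lipschitz. With probability at least $1-p$, one can find $x$ with $\|\nabla f(x)\|\le\varepsilon$ and $\nabla^2f(x)\succeq-\delta I$ using $\widetilde O(n+n^{3/4}\sqrt{L/\mu})$ queries. The hidden factors are polylogarithmic in all parameters, including $d$, $L_2$ and $1/\delta$.*

We keep the scaling of Section 2 and assume $\delta\le1$. For a parameter $q\in(0,1)$ chosen below, set
$$\gamma=\frac\delta8,\qquad\tau=\min\Big\{\frac{c_0\varepsilon^2}\Delta,\frac\delta4\Big\},\qquad h=\min\Big\{\frac{\kappa\varepsilon}{16},\frac{\kappa^2\gamma q}{L_2}\Big\},\qquad\rho=\kappa\gamma qh,$$
and $\xi=\min\{\kappa\gamma\rho,\ \varepsilon/(6L),\ \delta/(2L_2)\}$.

The Jacobian of $P^*$ is
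$$J(x)=\big((1+\tau)I+\nabla^2f(P^*(x))\big)^{-1}.$$
It is symmetric and $8L_2$-Lipschitz. All its eigenvalues except the largest lie in $(0,\kappa^2]$. Call $x$ *good* if the largest is at most $1+2\gamma$. For good $x$ we have $\nabla^2f(P^*(x))\succeq-\frac\delta2I$.

We make two changes to the method.

1. When `Settle` would halt at a point $x$, restart it once from $x+h\zeta$, where $\zeta$ is a uniformly random unit vector. If it halts again, output $P(x)$.
2. As soon as a bracket has radius less than $h/\kappa$, output $P(a)$, where $a$ is its base.

A restart adds $O(h)$ to both bounds in (3.1). This is $O(\kappa r)$ in every round that is executed, and $h\le\kappa\sqrt\Delta$ at the start. So Lemmas 5.2 and 6.1 hold with the same proofs.

**Lemma 7.1.** *If $x$ is not good, the restarted call halts with probability $O(q\sqrt d)$.*

*Proof.* Let $v$ be the top unit eigenvector of $J(x)$. Except with probability $O(q\sqrt d)$, we have $|\langle\zeta,v\rangle|\ge q$.

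The iterates $c_k$ of the restarted call stay within $O(h)$ of $x$. Since $\|g(x)\|<\rho$,
$$P(c_k)-x=J(x)(c_k-x)+O(\rho+L_2h^2),$$
and the error term is $O(\kappa\gamma qh)$. By induction, $|\langle c_k-x,v\rangle|$ is at least $qh$, and each application of $P$ increases it by at least $\gamma qh$. So $\|g(c_k)\|\ge\gamma qh>\rho$ throughout. ∎

**Lemma 7.2.** *The base $a$ of a bracket of radius $r<h/\kappa$ is good.*

*Proof.* Suppose that $J=J(a)$ has a unit eigenvector $v$ with eigenvalue greater than $1+2\gamma$. We have $L_2r\le\kappa\gamma$. So for $x,y$ within $20r$ of $a$,
$$P(x)-P(y)=J(x-y)+O\big(\kappa\gamma(\|x-y\|+\rho)\big).\tag{7.1}$$
If $\|P(x)-P(y)\|=\Omega(\|x-y\|+\rho)$, it follows that $P(x)-P(y)$ has direction $\pm v+O(\kappa)$.

By Lemma 4.2(a), this applies to every heading of $a$ up to scale $r$. By Lemma 4.2(c), they all have the same sign, say $+$. So both $-g(a)$ and $u=u_a(r)$ have direction $v+O(\kappa)$. Therefore
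$$\langle g(a+ru),u\rangle=\langle g(a),u\rangle+r\langle(I-J)u,u\rangle+O(\kappa r)\le O(\kappa r),$$
which excludes a wall bracket.

Now consider a value bracket $[a,b]$. The same observation applies to $b-a=P(b^-)-P(a^-)$ and to $g(b)=P(b^-)-P(b)$. In particular $b-a=r(v+O(\kappa))$, and (7.1) gives
$$\langle g(b),v\rangle\le\langle g(a),v\rangle-2\gamma\langle b-a,v\rangle+O(\kappa\gamma r)\le-\gamma r.$$
So $-g(b)$ has direction $v+O(\kappa)$ and length at least $\gamma r$. The trapezoid rule for $\Phi^*$ has error $O(L_2r^3)$. Hence
$$\Phi(b)-\Phi(a)=\tfrac12\langle g(a)+g(b),b-a\rangle+O(\kappa\gamma r^2)\le-\tfrac14\gamma r^2+O(\kappa\gamma r^2)<0,$$
a contradiction. ∎

*Proof of Theorem 2.* There are $O(\log(R/h))$ restarts. Choose $q$ inverse-polynomial in the parameters so that their failure probabilities in Lemma 7.1 sum to at most $p/2$. Let the stages also fail with total probability at most $p/2$.

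When nothing fails, the two lemmas show that the output is $P(x)$ for a good $x$ with $\|g(x)\|\le2h/\kappa\le\varepsilon/8$. The gradient bound follows from (6.2). The Hessian bound follows from $L_2\xi\le\delta/2$. The number of stages is $O(\log^2(R/\rho))$. ∎

## 8 Lower Bound: Analysis of the Tree Function

The notation in Sections 8 and 9 is independent of the earlier sections. Hidden constants do not depend on $\beta$.

### 8.1 The Construction

Let $\zeta_i$ be independent random variables with a fixed smooth even density supported in $[-\frac12,\frac12]$. For at most five arguments, define
$$\min{}_w(t_1,t_2,\dots)=\mathbb E\min_i(t_i+w\zeta_i),\qquad\max{}_w(t)=-\min{}_w(-t).$$
The function $\min_w$ is smooth and concave, and it lies between $\min-w/2$ and $\min$. Its gradient is a probability vector, and its Hessian has norm $O(1/w)$.

An argument is *inert* if it exceeds another argument by more than $w$. Locally, $\min_w$ does not depend on an inert argument. If all arguments but one are inert, it equals the remaining one. The symmetric statements hold for $\max_w$. With two arguments, the Hessian has rank at most one.

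Fix $\beta\in(0,\frac1{100}]$ and put
$$\Lambda=2+25\beta,\qquad w_k=\Lambda^k,\qquad m_k=\Lambda^{k+1}/\beta.$$
Take a complete binary tree of height $H$. A node $v$ of height $k$ has a variable $y_v\ge-2w_k$, and it has children $v0,v1$ if $k\ge1$.

At this node write $w=w_k$ and $m=m_{k-1}=w/\beta$, so that $m_k=2m+25w$. Define
$$\begin{aligned}
a_0&=8w+Q_{v0},\\
a_1&=m+12w+Q_{v1}+\beta\min{}_w(\beta y_{v0},\,3m),\\
b_i&=4m+\beta y_{vi}-y_v\qquad(i=0,1),\\
c&=2m+20w+\beta^2y_v,\\
M_v&=\min{}_w(a_0,a_1,b_0,b_1,c),\\
Q_v&=\max{}_w(M_v,\ \beta y_v).
\end{aligned}$$
At a leaf, $M_v=c$. Finally, let $Q=\min_{w_H}(Q_{\rm root},\,m_H+2w_H)$.

One can read $Q_v$ as the progress made in the subtree of $v$. It is limited first by the left child, then by the right child, and then by $c$, until the checkpoint $\beta y_v$ takes over.

Call $v$ *live* if $M_v$ is not inert in $Q_v$. If $v$ is not live, then $Q_v=\beta y_v$ locally. In all cases $Q_v\ge\beta y_v\ge-w$. The last term of $a_1$ lies in $[-w,3w]$.

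**Lemma 8.1.** *At every node $v$ of height $k$:*

*(a) If $v$ is live, then $\beta y_v\le Q_v\le m_k$, and every non-inert argument of $M_v$ is at most $m_k$.*

*(b) If $a_0$ or $a_1$ is not inert, then $\beta y_v$ is inert.*

*(c) If $v0$ is live, then $a_1$ is inert. If either child is live, then $c$ is inert.*

*(d) If $y_v\le w$, then $b_0$, $b_1$ and $\beta y_v$ are inert. In particular, $v$ is live.*

*Proof.* (a) Liveness gives $\beta y_v-w\le c$. Hence $\beta y_v\le2m+24w$ and $c\le2m+23w$. Both claims follow.

(b) We have $8w+\beta y_{vi}\le a_i\le b_i+w$. So $y_v\le4m$, that is, $\beta y_v\le4w$. On the other hand, $M_v\ge a_i-\frac32w\ge\frac{11}2w$.

(c) By (a), a live left child gives $a_0\le m+8w$, and a live right child gives $a_1\le2m+15w$. We always have $a_1\ge m+10w$ and $c\ge2m+19w$.

(d) By (a), $Q_{vi}\le\beta y_{vi}+2m$ whether or not $vi$ is live. So $a_i\le3m+15w+\beta y_{vi}<b_i-w$. Then $M_v\ge7w-w/2>\beta y_v+w$. ∎

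### 8.2 Curvature

**Lemma 8.2.** *$\nabla^2Q$ has at most one positive eigenvalue. Moreover, $|\xi^\top\nabla^2Q\,\xi|=O\big(\sum_v\xi_v^2/w_{k(v)}\big)$ for every vector $\xi$, where $k(v)$ is the height of $v$.*

*Proof.* We prove the first claim for each $Q_v$ by induction. The Hessian of $M_v$ is a negative semidefinite matrix plus a nonnegative combination of the $\nabla^2Q_{vi}$. Only children that are live and have non-inert $a_i$ contribute. By Lemma 8.1(c), there is at most one such child.

- If there is one, then $Q_v=M_v$ locally by Lemma 8.1(b), and the induction hypothesis applies.
- If there is none, then $\nabla^2M_v\preceq0$, and the outer $\max_w$ adds a matrix of rank at most one.

The final $\min_{w_H}$ preserves the property.

For the second claim, let $X_j$ be the largest $|\xi_v|$ at height $j$. By induction, every argument at a node of height $k$ has derivative along $\xi$ of size at most $X_k+2\sum_{j<k}X_j$. The chain rule then gives
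$$|\xi^\top\nabla^2Q\,\xi|=O\Big(\sum_k\frac1{w_k}\Big(\sum_{j\le k}X_j\Big)^2\Big)=O\Big(\sum_j\frac{X_j^2}{w_j}\Big).$$
The last step is Young's convolution inequality, using $w_k\ge2^{k-j}w_j$. ∎

To remove the constraints on $y$, let $\chi(t)=\max_1(t,-2)$. It is convex, and $\chi(t)=t$ for $t\ge-1$. For $z\in\mathbb R^D$ with $D=2^{H+1}-1$, set
$$y_v=w_{k(v)}\,\chi\big(z_v/\sqrt{w_{k(v)}}\big),\qquad G(z)=-Q(y)+\sum_v\big(y_v-\sqrt{w_{k(v)}}\,z_v\big).$$

Define the *weight* of an argument as the derivative of $Q$ with respect to it. Let $\omega_v$ be the weight of $Q_v$. At node $v$, let $\pi_v$, $\gamma_v$ and $q_{vi}$ be the weights of $\beta y_v$, $c$ and $b_i$. Absent arguments have weight zero. All weights lie in $[0,1]$, and
$$\omega_v=\pi_v+\gamma_v+\omega_{v0}+\omega_{v1}+q_{v0}+q_{v1},\tag{8.1}$$
$$\partial_vQ=\beta\pi_v+\beta^2\gamma_v+\beta q_v+e_v-q_{v0}-q_{v1}.\tag{8.2}$$
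Here $e_v\in[0,\beta^2]$ comes from the last term of the parent's $a_1$. It vanishes unless $v$ is a left child. By Lemma 8.1(c), it also vanishes if $v$ is live.

In particular $|\partial_vQ|\le1$, and $G$ is globally Lipschitz. With $B=\operatorname{diag}(\sqrt{w_{k(v)}}\,\chi')$,
$$\nabla^2G=-B\,\nabla^2Q\,B+\operatorname{diag}\big((1-\partial_vQ)\chi''\big).$$
The diagonal term is bounded and positive semidefinite. Using Lemma 8.2, $G(0)\le0$ and $G\ge-m_H-2w_H$, we obtain
$$\lambda_2(\nabla^2G)\ge0,\qquad\|\nabla^2G\|=O(1),\qquad G(0)-\inf G\le2m_H.\tag{8.3}$$

### 8.3 Slow Discovery and Large Gradients

Number the nodes $1,\dots,D$ in post-order: left subtree, right subtree, then the node itself.

**Lemma 8.3.** *If $|z_v|<1$ for all $v\ge j$, then $\partial G/\partial z_v=0$ for all $v>j$.*

*Proof.* Lemma 8.1(d) applies to every node $v\ge j$, and the term $y_v-\sqrt{w_{k(v)}}z_v$ vanishes locally. Parents come after their children, so every term of (8.2) except $\beta^2\gamma_v$ is zero.

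Let $v>j$, so that node $v-1$ is live. If $v$ is internal, then $v-1$ is its right child, and $\gamma_v=0$ by Lemma 8.1(c). If $v$ is a leaf, then $v-1$ is the left child of a node whose right subtree contains $v$. Lemma 8.1(c) then gives $\omega_v=0$. ∎

**Lemma 8.4.** *Let $\nu=\beta^6/120$ and $\varepsilon_0=\beta^3/20$. If $|z_D|<1$, then $\|\nabla G(z)+\nu z\|>\varepsilon_0$.*

*Proof.* The root is live, so $\omega_{\rm root}=1$. Suppose the conclusion fails.

**Step 1: all partial derivatives of $Q$ are small.** If $\partial_vQ>0$ at height $k$, then one of $\omega_v,q_v,e_v$ is positive.

- If $\omega_v>0$, Lemma 8.1(a) gives $\beta y_v\le m_{k+1}$.
- If $q_v>0$, the parent is live and its argument $b_i$ is at most $m_{k+1}\le4m_k$. So $\beta y_v\le y_{\rm parent}\le m_{k+1}/\beta$.
- If $e_v>0$, then $\beta y_v\le3m_k+w_{k+1}$.

In each case $y_v\le m_{k+1}/\beta^2\le6w_k/\beta^3$.

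Coordinate $v$ of $\nabla G+\nu z$ equals $-\sqrt{w_k}\,(\chi'\partial_vQ+1-\chi')+\nu z_v$. The expression in parentheses is at least $\partial_vQ$, and $\sqrt{w_k}z_v\le y_v$. Hence every node satisfies
$$\partial_vQ\le\varepsilon_0+6\nu/\beta^3=\beta^3/10.\tag{8.4}$$
If $y_v>0$, then $\chi'=1$ and $z_v>0$, so in that case also
$$\partial_vQ\ge-\varepsilon_0/\sqrt{w_k}.\tag{8.5}$$

**Step 2: most of the weight follows one path.** Start at the root $v_H$, and move to a live child of positive weight as long as one exists. This gives a path $v_H,\dots,v_j$. Put $\Gamma_k=q_{v_k0}+q_{v_k1}$ and $\Gamma_{H+1}=0$.

For $k>j$, Lemma 8.1(b,c) gives $\pi_{v_k}=\gamma_{v_k}=e_{v_k}=0$. If $\Gamma_k>0$, then $y_{v_k}>0$ by Lemma 8.1(d). So (8.2) and (8.5) give $\Gamma_k\le\beta\Gamma_{k+1}+\varepsilon_02^{-k/2}$. Summing,
$$\sum_{k>j}\Gamma_k\le4\varepsilon_0<1/2.$$

We show by downward induction that $\omega_{v_{k-1}}=\omega_{v_k}-\Gamma_k$ for $k>j$. By (8.1) and the induction hypothesis, the children of $v_k$ have total weight $\omega_{v_k}-\Gamma_k\ge1/2$.

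Suppose both have positive weight. Then $u=v_k0$ is not live, so $\pi_u=\omega_u$ and $q_{u0}=q_{u1}=0$. Also $\beta y_u\le m_k<3m_{k-1}-w_k$, so $e_u=\beta^2\omega_{v_k1}$. Thus $\partial_uQ\ge\beta^2/2$, contrary to (8.4). This completes the induction, and shows that $\omega_{v_j}\ge1/2$.

**Step 3: the last node cannot carry this weight.** Let $v=v_j$. Each child $u$ of $v$ is either not live or has weight zero. In both cases (8.2) gives $\partial_uQ\ge\beta(\omega_u+q_u)$, so $\omega_u+q_u\le\beta^2/10$.

Applying (8.2) and (8.4) at $v$ now gives $\pi_v+\gamma_v\le1/5+\beta/10$. By (8.1), $\omega_v<1/2$, a contradiction. ∎

## 9 Lower Bound: Final Theorem

> **Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\beta\in(0,\frac1{100}]$, $\sigma\le L$, $0<\mu\le c\beta^6\sigma$ and $\beta^7\sigma\Delta/\varepsilon^2\ge1/c$. Fix any $n$, and let $\psi\equiv0$. Suppose a randomized algorithm finds, with probability at least $1/2$, an $\varepsilon$-stationary point of every instance of (1.1) in which $f$ is a $(\sigma,\mu)$-ravine function. Then its worst-case number of queries is*
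> $$\Omega\Big(\big(\beta^7\sigma\Delta/\varepsilon^2\big)^{1-20\beta}\Big).$$

*Proof.* We use the random-rotation argument of [5, 16], with $x_0=0$ and all components equal.

Let $U\in\mathbb R^{d\times D}$ have uniformly random orthonormal columns $u_1,\dots,u_D$. Let $\Pi$ be a smooth radial 1-Lipschitz map that is the identity on the ball of radius $R$, has norm at most $2R$, and has second derivative $O(1/R)$. Define
$$f(x)=G(U^\top\Pi(x))+\tfrac\nu2\|x\|^2.$$

**The function is in the class.** Choose $R$ large compared with $(1+\operatorname{Lip}G)/\nu$, independently of $d$. Then the second derivative of $\Pi$ contributes a matrix of norm at most $\nu/2$ to $\nabla^2f$. By (8.3), for an absolute constant $C_1$,
$$\lambda_2(\nabla^2f)\ge\nu/2,\qquad\|\nabla^2f\|\le C_1,\qquad f(0)-\inf f\le2m_H.$$

**Stationary points require the last column.** If $\|x\|>R$, then $\|\nabla f(x)\|\ge\nu R-\operatorname{Lip}G\ge1$. If $\|x\|\le R$, then $U^\top\nabla f(x)=\nabla G(z)+\nu z$ with $z=U^\top x$. By Lemma 8.4, $\|\nabla f(x)\|>\varepsilon_0$ whenever $|\langle u_D,\Pi(x)\rangle|<1$.

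**The columns are found one at a time.** Fix the random seed of an algorithm that queries $x^1,\dots,x^{D-1}$ and outputs $x^D$. Consider a modified run, in which query $t$ is answered with the arguments of $G$ after the $t$-th set to zero.

In this run, $x^t$ depends only on $u_1,\dots,u_{t-1}$. For $v\ge t$, Chebyshev's inequality gives
$$\Pr\big[|\langle u_v,\Pi(x^t)\rangle|\ge1\big]\le4R^2/(d-D).$$
For large $d$, with probability at least $3/4$, none of these at most $D^2$ events occurs. By Lemma 8.3, the modified run is then the true run, and its output has gradient norm greater than $\varepsilon_0$.

**Rescaling.** Replace $f$ by $(\sigma s^2/C_1)f(x/s)$, where $s=C_1\varepsilon/(\sigma\varepsilon_0)$. The Hessian now has norm at most $\sigma$, its second-smallest eigenvalue is at least $\sigma\nu/(2C_1)\ge\mu$, and the gradient threshold is $\varepsilon$.

The initial gap is at most $\Delta$ provided $\Lambda^{H+1}\le\beta^7\sigma\Delta/(800C_1\varepsilon^2)$. Take the largest such $H$, which is at least $1$ when $c$ is small. The theorem follows from $D-1\ge2^H$ and $\log_\Lambda2\ge1-20\beta$. ∎

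# Appendix

## A Other Related Works

Davis, Drusvyatskiy and Jiang [7] use a smooth ravine near a minimizer to prove nearly linear local convergence under fourth-order growth. Our guarantee is global and assumes no growth along the ravine, but it allows only one soft direction. Su, Zhang and Zhao [15] study indefinite Hessians whose spectrum stays away from zero. In our class, $\lambda_1$ may vanish and change sign.

The condition $\lambda_1+\lambda_2>0$ makes the gradient flow contract areas, a classical notion in dynamical systems [12]. Approximation by a line at every location and scale, as in Lemma 4.2, resembles Reifenberg's flatness condition [14]. Our proofs use no results from either theory.

Lower bounds in fixed dimension [10, 19] give instances with boundedly many negative eigenvalues. As far as we know, they give no positive lower bound on $\lambda_2$, which is what the threshold in Theorem 3 requires.
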